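# Solving the split equality common fixed point problem with balanced, possibly unbounded delays

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Hanjing and Suantai proved strong convergence of a viscosity algorithm for the split equality common fixed point problem for infinite families of demicontractive mappings that satisfy the demiclosedness principle. Each half of their algorithm needs the current iterate of the other half. We prove that their theorem remains true with delayed iterates, provided that the total overuse of old iterates is finite. Individual delays may be unbounded, and the step size does not depend on their length. The undelayed case is the original theorem. For pure delays and constant steps below $1/\max\{\|A\|^2,\|B\|^2\}$, we show that convergence to the viscosity solution holds for all admissible data if and only if the delay schedules are eventually injective. This step bound cannot be increased. By transmitting running sums, the method also tolerates persistent loss of messages, as long as the newest message received has bounded age.

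## 1. INTRODUCTION

Let $X_1,X_2,X_3$ be real Hilbert spaces, and let $A:X_1\to X_3$ and $B:X_2\to X_3$ be bounded linear operators. Given mappings $S_i:X_1\to X_1$ and $T_i:X_2\to X_2$, the *split equality common fixed point problem* (SECFP) asks for a point of

$$\Omega=\Big\{(x,y)\in\bigcap_{i=1}^\infty Fix(S_i)\times\bigcap_{i=1}^\infty Fix(T_i):Ax=By\Big\}.\tag{1.1}$$

Moudafi and Al-Shemas [15] obtained weak convergence for one pair of mappings, and Eslamian [7] obtained strong convergence for infinite demicontractive families. Hanjing and Suantai [10] replaced the series in Eslamian's method by finite sums. With contractions $f_1,f_2$, their algorithm is

$$\begin{cases}
z_n=x_n-\gamma_nA^*(Ax_n-By_n),\qquad w_n=y_n+\gamma_nB^*(Ax_n-By_n),\\
u_n=z_n+\sum_{i=1}^n\alpha_{n,i}\alpha_n(S_i-I)z_n,\qquad v_n=\beta_{n,0}w_n+\sum_{i=1}^n\beta_{n,i}T_iw_n,\\
x_{n+1}=\theta_nf_1(x_n)+(1-\theta_n)u_n,\qquad y_{n+1}=\theta_nf_2(y_n)+(1-\theta_n)v_n.
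\end{cases}\tag{1.2}$$

They proved strong convergence to the *viscosity solution*, that is, the fixed point of $P_\Omega\circ(f_1,f_2)$. Related papers treat quasi-pseudocontractive mappings [4], and multivalued mappings with step sizes that do not use operator norms [2].

One may view (1.2) as the work of two agents who exchange only the *messages* $Ax_n$ and $By_n$. In the methods above, an agent cannot proceed until the latest message of the other has arrived. It is natural to replace the first line of (1.2) by

$$z_n=x_n-\gamma A^*(Ax_n-By_{\tau(n)}),\qquad w_n=y_n+\gamma B^*(Ax_{\sigma(n)}-By_n),\tag{1.3}$$

where the *schedules* satisfy $0\le\sigma(n),\tau(n)\le n$.

Several theories of delayed iteration are close to this setting. The classical results for arbitrary delays rest on contraction in a maximum norm or on order monotonicity [3]. Combettes and Eckstein [6] proved strong convergence of a primal-dual method for monotone inclusions with bounded delays. Heaton and Censor [13] treated common fixed points of nonexpansive mappings, again with bounded delays. Hannah and Yin [11] allowed unbounded delays for nonexpansive mappings, with weak convergence and step sizes that depend on the delays. Unbounded delays also appear in the randomized, finite-dimensional methods of [14, 16]. As far as we know, no existing result gives strong convergence for (1.1) with unbounded delays and step sizes bounded away from zero.

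**Question.** Which delays can be inserted in (1.2) without losing strong convergence to the viscosity solution?

We prove the following.

1. Theorem 3.1 gives strong convergence when each agent uses a weighted combination of old messages and the weights satisfy a balance condition. This condition bounds the backlog of messages still to be used, but not their age. The theorem contains [10, Theorem 3.1], with its full range of step sizes.
2. Theorem 3.2 answers the question for (1.3) when $\gamma\max\{\|A\|^2,\|B\|^2\}<1$. Convergence holds for all admissible data exactly when $\sigma$ and $\tau$ are eventually injective.
3. Corollary 3.1 covers all nondecreasing schedules with bounded delays, injective or not, by transmitting running sums.

Thus the obstruction is the repeated use of a message, rather than its age. Section 4 shows that delays of at most one step can cause divergence for arbitrarily small $\gamma$, and that the step bound in Theorem 3.2 cannot be increased.

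Our one-step estimate adapts [10, (3.9)]. The idea of counting the energy stored in a channel comes from passivity theory [1, 12], where it is known that holding an old sample can create energy [5]. Running sums are borrowed from consensus algorithms [8]. The difficulty here is that viscosity does not act on a message in transit, however long it stays there. Lemma 3.4 overcomes this by a backward Gronwall estimate, which permits an argument in the spirit of Razumikhin (see [9]).

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $\mathbb N=\{1,2,\dots\}$.

## 2. PRELIMINARIES

Let $X$ be a real Hilbert space and $C\subset X$ a nonempty closed convex set. The metric projection $P_Cx$ is the point of $C$ satisfying $\langle x-P_Cx,q-P_Cx\rangle\le0$ for all $q\in C$.

**Definition 2.1.** Let $k\in[0,1)$. A mapping $T:X\to X$ with $Fix(T)\ne\emptyset$ is *$k$-demicontractive* if
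$$\|Tx-q\|^2\le\|x-q\|^2+k\|Tx-x\|^2,\qquad x\in X,\ q\in Fix(T).$$
The mapping $T-I$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $Tx_n-x_n\to0$ imply $Tx=x$.

The defining inequality is equivalent to
$$2\langle x-q,Tx-x\rangle\le-(1-k)\|Tx-x\|^2.\tag{2.1}$$
Any $q$ satisfying (2.1) for all $x$ is a fixed point, as one sees by taking $x=q$. Hence $Fix(T)$ is closed and convex.

**Definition 2.2.** A schedule is *eventually injective* if it is injective on $\{n:n\ge N\}$ for some $N$.

Equivalently, $\sum_{j\ge0}(\#\sigma^{-1}(j)-1)^+<\infty$. Such schedules allow very long delays. For any strictly increasing sequence $\{n_k\}$, one may take $\sigma(n_{k+1})=n_k$, and $\sigma(n)=n$ at all other indices.

The next lemma is a form of [10, Lemma 3.5].

**Lemma 2.1.** *Let $T_1,\dots,T_n$ be $k$-demicontractive with a common fixed point $q$. Let $\lambda_i\ge0$, $\lambda=\sum_i\lambda_i$, $u=z+\sum_i\lambda_i(T_iz-z)$ and $R=\sum_i\lambda_i\|T_iz-z\|^2$. Then*
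$$\|u-z\|^2\le\lambda R,\qquad\|u-q\|^2\le\|z-q\|^2-(1-k-\lambda)R.$$

*Proof.* The first bound is the Cauchy–Schwarz inequality. For the second, expand $\|(z-q)+(u-z)\|^2$ and use (2.1). □

**Lemma 2.2** (backward Gronwall inequality). *Let $a\ge0$, and let $E_j\ge0$ and $0\le h_j\le\bar h<1$ for $m\le j<n$. Put $Y_k=a+\sum_{j=k}^{n-1}h_jE_j$. If $E_k\le Y_k$ for $m\le k<n$, then*
$$Y_m\le a\exp\Big(\frac1{1-\bar h}\sum_{j=m}^{n-1}h_j\Big).$$

*Proof.* We have $Y_k\le Y_{k+1}+h_kY_k$. Hence $Y_k\le Y_{k+1}/(1-h_k)\le Y_{k+1}e^{h_k/(1-\bar h)}$. Iterate and use $Y_n=a$. □

## 3. MAIN RESULTS

We use the following assumptions of [10].

**(H)** Each $S_i$ is $k_1$-demicontractive and each $T_i$ is $k_2$-demicontractive. All $S_i-I$ and $T_i-I$ are demiclosed at zero, and $\Omega\neq\emptyset$. The mappings $f_1:X_1\to X_1$ and $f_2:X_2\to X_2$ are $\rho$-contractions, where $\rho\in[0,1)$.

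Put $f=(f_1,f_2)$. Since $\Omega$ is closed and convex, $P_\Omega f$ has a unique fixed point $p^*=(x^*,y^*)$. It is the point of $\Omega$ satisfying
$$\langle f(p^*)-p^*,q-p^*\rangle\le0,\qquad q\in\Omega.\tag{3.1}$$

For arbitrary $(x_0,y_0),(x_1,y_1)\in X_1\times X_2$ and $n\in\mathbb N$, define

$$\begin{cases}
z_n=x_n-\sum_{j=0}^ns_{n,j}A^*(Ax_n-By_j),\\
u_n=z_n+\sum_{i=1}^n\alpha_{n,i}\alpha_n(S_i-I)z_n,\\
x_{n+1}=\theta_nf_1(x_n)+(1-\theta_n)u_n,\\
w_n=y_n+\sum_{j=0}^nt_{n,j}B^*(Ax_j-By_n),\\
v_n=\beta_{n,0}w_n+\sum_{i=1}^n\beta_{n,i}T_iw_n,\\
y_{n+1}=\theta_nf_2(y_n)+(1-\theta_n)v_n.
\end{cases}\tag{3.2}$$

Here $\alpha_n,\alpha_{n,i},\beta_{n,i},\theta_n\in[0,1]$. The weights $s_{n,j},t_{n,j}$ are nonnegative, vanish for $j>n$, and satisfy
$$\sum_js_{n,j}=\sum_jt_{n,j}=:\gamma_n.$$
We set $\gamma_0=0$. Fix $\kappa\in[0,1]$ such that $s_{n,n},t_{n,n}\ge\kappa\gamma_n$ for all $n$. The value $\kappa=0$ is always allowed. Put
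$$\Lambda=\max\{\|A\|^2,\|B\|^2\},\qquad\Lambda_\kappa=(1-\kappa)\Lambda+\kappa\,\frac{\|A\|^2+\|B\|^2}2.$$
The control conditions are:

- **(C1)** $\sum_{i=1}^n\alpha_{n,i}=\sum_{i=0}^n\beta_{n,i}=1$ and $\beta_{n,0}>k_2$ for all $n$;
- **(C2)** $\liminf_n\alpha_{n,i}>0$ and $\liminf_n(\beta_{n,0}-k_2)\beta_{n,i}>0$ for each $i\in\mathbb N$;
- **(C3)** $\theta_n\to0$ and $\sum_n\theta_n=\infty$;
- **(C4)** $\inf_{n\ge1}\gamma_n>0$ and $\nu:=\Lambda_\kappa\sup_n\gamma_n<1$;
- **(C5)** $0<\inf_n\alpha_n\le\sup_n\alpha_n<1-k_1$;
- **(C6)** there are $\varepsilon_j\ge0$ with $M:=\sum_{j\ge0}\varepsilon_j<\infty$ such that
$$\sum_{n=1}^\infty s_{n,j}\le\gamma_j+\varepsilon_j,\qquad\sum_{n=1}^\infty t_{n,j}\le\gamma_j+\varepsilon_j,\qquad j\ge0.$$

Condition (C6) is the balance condition. Up to a summable excess, message $j$ is used with total weight at most $\gamma_j$. The times at which it is used are unrestricted.

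For $j<n$, let $\hat s_{n,j}=\sum_{m\ge n}s_{m,j}$ and $\hat t_{n,j}=\sum_{m\ge n}t_{m,j}$ be the weights still to be used at time $n$. The rows with $m<n$ are supported on $j<n$ and have sums $\gamma_m$. So (C6) gives
$$\sum_{j<n}\hat s_{n,j}\le M,\qquad\sum_{j<n}\hat t_{n,j}\le M.\tag{3.3}$$

Write $p_n=(x_n,y_n)$, $\mu=1-\rho$, and
$$E_n=\|p_n-p^*\|^2,\qquad\ell_n=\langle f(p^*)-p^*,p_n-p^*\rangle,$$
$$\varphi_n=\|Ax_n-Ax^*\|^2,\qquad\psi_n=\|By_n-By^*\|^2.$$
Then $\varphi_n+\psi_n\le\Lambda E_n$. Define the energy in transit and the total energy by
$$W_n=\sum_{j<n}(\hat s_{n,j}\psi_j+\hat t_{n,j}\varphi_j),\qquad V_n=E_n+W_n.$$
Finally, let $D_n=Q_n+R_n$, where
$$Q_n=\sum_{j=0}^n\big(s_{n,j}\|Ax_n-By_j\|^2+t_{n,j}\|Ax_j-By_n\|^2\big),$$
$$R_n=\sum_{i=1}^n\big(\alpha_{n,i}\|S_iz_n-z_n\|^2+\beta_{n,i}\|T_iw_n-w_n\|^2\big).$$

We begin with two lemmas. Both assume (H) and (C1)–(C6).

**Lemma 3.3.** *Put $\zeta_n=(z_n,w_n)$ and $r_n=(u_n,v_n)$. Then*
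$$\|\zeta_n-p_n\|^2\le\nu Q_n,\qquad\|r_n-p_n\|^2\le2D_n.\tag{3.4}$$
*Moreover, there are $c,C>0$ such that, for all large $n$,*
$$V_{n+1}\le V_n-cD_n-\mu\theta_nE_n+2\theta_n\ell_n+C\theta_n^2+\Lambda\varepsilon_nE_n.\tag{3.5}$$

*Proof.* Let $e=Ax_n-By_n$. Separate the amount $\kappa\gamma_n$ from each of $s_{n,n}$ and $t_{n,n}$. This gives $\zeta_n-p_n=d'+d''$ and $Q_n=Q'+Q''$, where
$$d'=\kappa\gamma_n(-A^*e,B^*e),\qquad Q'=2\kappa\gamma_n\|e\|^2.$$
Clearly $\|d'\|^2\le\kappa\gamma_n\Lambda_1Q'$. The remaining weights in each row are nonnegative with sum $(1-\kappa)\gamma_n$. By the Cauchy–Schwarz inequality, $\|d''\|^2\le(1-\kappa)\gamma_n\Lambda Q''$. The same inequality then gives
$$(\|d'\|+\|d''\|)^2\le\gamma_n\Lambda_\kappa Q_n\le\nu Q_n.$$

By (C1), (C2) and (C5), the numbers $\alpha_n(1-k_1-\alpha_n)$ and $\beta_{n,0}-k_2$ have a common lower bound $c_0>0$. Apply Lemma 2.1 with $\lambda_i=\alpha_n\alpha_{n,i}$, and again with $\lambda_i=\beta_{n,i}$. We obtain
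$$\|r_n-\zeta_n\|^2\le R_n,\qquad\|r_n-p^*\|^2\le\|\zeta_n-p^*\|^2-c_0R_n.$$
This proves (3.4).

Since $Ax^*=By^*$, the polarization identity gives
$$2\langle x_n-x^*,z_n-x_n\rangle=\sum_js_{n,j}\big(\psi_j-\varphi_n-\|Ax_n-By_j\|^2\big),$$
$$2\langle y_n-y^*,w_n-y_n\rangle=\sum_jt_{n,j}\big(\varphi_j-\psi_n-\|Ax_j-By_n\|^2\big).$$
Put $J_n=\sum_j(s_{n,j}\psi_j+t_{n,j}\varphi_j)-\gamma_n(\varphi_n+\psi_n)$ and $2c=\min\{1-\nu,c_0\}$. The preceding estimates yield
$$\|r_n-p^*\|^2\le E_n+J_n-2cD_n.\tag{3.6}$$

Next let $d=r_n-p_n$ and $g=f(p_n)-p_n$, so that $p_{n+1}=r_n+\theta_n(g-d)$. Expanding the square and using $\theta_n^2\|g-d\|^2\le2\theta_n^2\|g\|^2+2\theta_n\|d\|^2$, we get
$$E_{n+1}\le\|r_n-p^*\|^2+2\theta_n\langle g,p_n-p^*\rangle+2\theta_n\|d\|\big(\|g\|+\sqrt{E_n}\big)+2\theta_n^2\|g\|^2.$$
Here $\langle g,p_n-p^*\rangle\le-\mu E_n+\ell_n$ and $\|g\|\le\|f(p^*)-p^*\|+2\sqrt{E_n}$. By (3.4) and Young's inequality, the third term is at most $cD_n+(2/c)\theta_n^2(\|g\|+\sqrt{E_n})^2$. Together with (3.6), this gives a constant $C$ such that
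$$E_{n+1}\le E_n+J_n-cD_n-2\mu\theta_nE_n+2\theta_n\ell_n+C\theta_n^2(1+E_n).$$

On the other hand, (C6) gives
$$W_{n+1}-W_n=\sum_{m\ge n}(s_{m,n}\psi_n+t_{m,n}\varphi_n)-\sum_{j\le n}(s_{n,j}\psi_j+t_{n,j}\varphi_j)\le-J_n+\Lambda\varepsilon_nE_n.$$
Adding the last two inequalities proves (3.5) as soon as $C\theta_n\le\mu$. □

The damping in (3.5) is proportional to $E_n$, which may be much smaller than $V_n$. The next lemma rules this out when $V_n$ is near its running maximum, apart from a vanishing contribution of early messages.

**Lemma 3.4.** *There are $n_0\in\mathbb N$ and $\Gamma\ge1$ with the following property. For $n\ge m\ge n_0$, put*
$$U_{m,n}=\max_{m\le k\le n}V_k,\qquad O_{m,n}=\sum_{j<m}(\hat s_{n,j}\psi_j+\hat t_{n,j}\varphi_j).$$
*Then*
$$U_{m,n}\le\Gamma\,(U_{m,n}-V_n+E_n)+O_{m,n}.\tag{3.7}$$
*For fixed $m$, the sequence $O_{m,n}$ decreases to $0$ as $n\to\infty$.*

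*Proof.* The last assertion holds because $\hat s_{n,j}$ and $\hat t_{n,j}$ are tails of convergent series.

Choose $n_0$ with $\Lambda\varepsilon_j\le(1-\nu)/2$ for $j\ge n_0$. Fix $n\ge m\ge n_0$, and put $h_j=\Lambda\max\{\hat s_{n,j},\hat t_{n,j}\}$ for $m\le j<n$. These tails omit $s_{j,j}$ and $t_{j,j}$. Hence (C4), (C6) and (3.3) give
$$h_j\le\Lambda\big((1-\kappa)\gamma_j+\varepsilon_j\big)\le\frac{1+\nu}2,\qquad\sum_jh_j\le2\Lambda M.$$
Let $a=U_{m,n}-V_n+E_n=U_{m,n}-W_n\ge0$, and let $m\le k<n$. For $j<k$ we have $\hat s_{n,j}\le\hat s_{k,j}$ and $\hat t_{n,j}\le\hat t_{k,j}$. Therefore
$$E_k=V_k-W_k\le a+W_n-W_k\le a+\sum_{j=k}^{n-1}h_jE_j.$$
With $\Gamma=\exp(4\Lambda M/(1-\nu))$, Lemma 2.2 now gives
$$U_{m,n}=a+W_n\le a+\sum_{j=m}^{n-1}h_jE_j+O_{m,n}\le\Gamma a+O_{m,n}.\qquad\square$$

We can now prove the convergence theorem.

**Theorem 3.1.** *Assume (H) and (C1)–(C6). Then the sequence $\{(x_n,y_n)\}$ generated by (3.2) converges strongly to the solution $(x^*,y^*)\in\Omega$ of (3.1).*

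*Proof.* Enlarge $n_0$ so that (3.5) holds for $n\ge n_0$.

**Step 1. The sequence $\{V_n\}$ is bounded.** Since $|\ell_n|\le\|f(p^*)-p^*\|\sqrt{E_n}$, inequality (3.5) gives a constant $C_1$ with
$$V_{n+1}\le V_n-\tfrac\mu2\theta_nE_n+C_1\theta_n+\Lambda\varepsilon_nE_n.$$
Put $U_n=U_{n_0,n}$ and $\lambda_n=\mu\theta_n/(2\Gamma)\in[0,1]$. By (3.7) and $O_{n_0,n}\le W_{n_0}$,
$$V_n-\tfrac\mu2\theta_nE_n\le U_n-\tfrac\mu2\theta_n(U_n-V_n+E_n)\le(1-\lambda_n)U_n+\lambda_nW_{n_0}.$$
With $C_2=W_{n_0}+2\Gamma C_1/\mu$, we obtain $V_{n+1}\le(1-\lambda_n)U_n+\lambda_nC_2+\Lambda\varepsilon_nU_n$. Consequently
$$\max\{U_{n+1},C_2\}\le(1+\Lambda\varepsilon_n)\max\{U_n,C_2\}.$$
Since $\sum\varepsilon_n<\infty$, the sequences $\{V_n\}$, $\{p_n\}$ and $\{\ell_n\}$ are bounded. In particular, (3.5) implies
$$\limsup_{n\to\infty}(V_{n+1}-V_n)\le0.\tag{3.8}$$

**Step 2. An estimate for $\ell_n$.** Fix $L\in\mathbb N$ with $(L+1)\inf_{n\ge1}\gamma_n\ge M+1$. We claim that for each $\delta>0$ there is $K_\delta>0$ such that
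$$\ell_n\le\delta+K_\delta\sum_{m=n}^{n+L}D_m\qquad\text{for all large }n.\tag{3.9}$$

Suppose not. Since $\{\ell_n\}$ is bounded, there are $n_k\to\infty$ with
$$\ell_{n_k}>\delta,\qquad\sum_{m=n_k}^{n_k+L}D_m\to0.$$
We may assume $p_{n_k}\rightharpoonup\bar p=(\bar x,\bar y)$. By (3.4), also $\zeta_{n_k}\rightharpoonup\bar p$. By (C2), for each $i$,
$$S_iz_{n_k}-z_{n_k}\to0,\qquad T_iw_{n_k}-w_{n_k}\to0.$$
Demiclosedness gives $\bar x\in\bigcap_iFix(S_i)$ and $\bar y\in\bigcap_iFix(T_i)$.

To obtain $A\bar x=B\bar y$, observe from (3.3) that
$$\sum_{m=n_k}^{n_k+L}\ \sum_{j=n_k}^ms_{m,j}\ge\sum_{m=n_k}^{n_k+L}\gamma_m-M\ge1.$$
Hence there are indices $n_k\le j_k\le m_k\le n_k+L$ with
$$\|Ax_{m_k}-By_{j_k}\|^2\le\sum_{m=n_k}^{n_k+L}Q_m\to0.$$
By (3.4), $\|p_{m+1}-p_m\|\le\sqrt{2D_m}+\theta_m\|f(p_m)-p_m\|$. So $p_{m_k}-p_{n_k}\to0$ and $p_{j_k}-p_{n_k}\to0$. It follows that $Ax_{n_k}-By_{n_k}\to0$, and thus $\bar p\in\Omega$. Now (3.1) gives $\lim_k\ell_{n_k}\le0$, a contradiction.

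**Step 3. Convergence.** Suppose that $\Theta:=\limsup_nV_n>0$, and put $\eta=\Theta/(8\Gamma)$. Choose $m_0\ge n_0$ with $V_k\le\Theta+\eta$ for all $k\ge m_0$. For large $n$ we have $O_{m_0,n}\le\eta$. If also $V_n>\Theta-\eta$, then (3.7) gives $\Theta-\eta\le\Gamma(2\eta+E_n)+\eta$. Hence, for all large $n$,
$$V_n>\Theta-\eta\quad\Longrightarrow\quad E_n\ge4\eta.\tag{3.10}$$

Take $\delta=\mu\eta$ in (3.9). Let $m$ be so large that (3.9) and (3.10) hold from $m$ on, and that
$$2K_\delta(L+1)\theta_l\le c,\qquad C\theta_l\le\mu\eta\qquad(l\ge m).$$
Suppose that $V_l>\Theta-\eta$ for $m\le l<n$, and sum (3.5) over these $l$. When $l+L<n$, estimate $\ell_l$ by (3.9). Each $D_i$ occurs in at most $L+1$ of these estimates, so these terms are absorbed by $-c\sum_{l=m}^{n-1}D_l$. For the remaining indices, of which there are at most $L$, use the boundedness of $\ell_l$. With (3.10), we obtain
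$$V_n\le V_m-\mu\eta\sum_{l=m}^{n-1}\theta_l+\omega_m,\tag{3.11}$$
where
$$\omega_m=2L\sup_l|\ell_l|\,\sup_{l\ge m}\theta_l+\Lambda\sup_lE_l\sum_{l\ge m}\varepsilon_l\to0.$$

By (3.11) and (C3), we have $V_l\le\Theta-\eta$ for infinitely many $l$. For large $n$, let $m(n)-1$ be the last such index before $n$. Then $m(n)\to\infty$, and (3.8) and (3.11) give
$$V_n\le V_{m(n)}+\omega_{m(n)}\le\Theta-\eta+o(1).$$
This contradicts the definition of $\Theta$. Hence $V_n\to0$, and $E_n\le V_n$ gives $p_n\to p^*$. □

For pure delays, the balance condition is also necessary.

**Theorem 3.2.** *Let $\sigma,\tau$ be schedules, and consider algorithm (1.2) with its first line replaced by (1.3). The following are equivalent.*

(i) *The iterates converge strongly to the solution of (3.1) for all data satisfying (H), (C1)–(C3) and (C5), all $\gamma>0$ with $\gamma\Lambda<1$, and all starting points.*

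(ii) *Both $\sigma$ and $\tau$ are eventually injective.*

*If (ii) fails, then for every $\gamma\in(0,1)$ there is a counterexample to (i) with $X_1=X_2=\mathbb R^2$, $\|A\|=\|B\|=1$, linear isometries $S_i,T_i$, and constant $f$.*

*Proof.* Assume (ii). Put $s_{n,\tau(n)}=t_{n,\sigma(n)}=\gamma$, and let all other weights be zero. Then (C6) holds, and Theorem 3.1 with $\kappa=0$ gives (i).

For the converse, fix $\gamma\in(0,1)$. Let $A=B:\mathbb R^2\to\mathbb R$ be the first coordinate, and let every $S_i$ and $T_i$ interchange the two coordinates. Take $k_1=k_2=0$, $\alpha_n=\beta_{n,0}=1/2$, and
$$\alpha_{n,i}=\frac{2^{-i}}{1-2^{-n}},\qquad\beta_{n,i}=(1-\beta_{n,0})\alpha_{n,i}\qquad(1\le i\le n).\tag{3.12}$$
Then $\Omega=\mathbb R\mathbf 1$, where $\mathbf 1=(1,1,1,1)$. Let $p_0=p_1=0$, and let $f$ be a constant $h\in\mathbb R^4$ with $\langle h,\mathbf 1\rangle=4$. Then $p^*=\mathbf 1$. We assume that $p_n\to\mathbf 1$ for all such $h$ and all $\{\theta_n\}$ satisfying (C3), and we deduce (ii).

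With superscripts denoting coordinates, the algorithm reads
$$p_{n+1}=r_n+e_{n+1},\qquad e_{n+1}=\theta_n(h-r_n),$$
$$r_n^1=r_n^2=\tfrac12\big((1-\gamma)p_n^1+p_n^2+\gamma p^3_{\tau(n)}\big),\qquad r_n^3=r_n^4=\tfrac12\big((1-\gamma)p_n^3+p_n^4+\gamma p^1_{\sigma(n)}\big).$$
Consider the Markov chain that moves from $(n+1,i)$ to $(j,i')$ with probability equal to the coefficient of $p_j^{i'}$ in $r_n^i$. Its time index decreases strictly, and it stops when this index is at most $1$. Let $\pi_n^N\in[0,1]^4$ list the probabilities of visiting $(n,1),\dots,(n,4)$ when the chain starts at $(N,1)$. Repeated substitution gives
$$p_N^1=\sum_{n=2}^N\langle\pi_n^N,e_n\rangle.\tag{3.13}$$
These probabilities do not depend on $h$ or $\{\theta_n\}$. By a diagonal argument, there is an infinite set $\mathcal N\subset\mathbb N$ such that, for each $n$, the vector $\pi_n^N$ has a limit $\pi_n$ as $N\to\infty$ in $\mathcal N$.

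*We claim that every cluster point $w$ of $\{\pi_n\}$ is a positive multiple of $\mathbf 1$.* Suppose not. Since $w$ has nonnegative coordinates, either $w=0$ or $w\notin\mathbb R\mathbf 1$. In both cases we can choose $h$ with $\langle h,\mathbf 1\rangle=4$ and $\langle w,h\rangle=0$. Put $H=\|h\|_\infty$. By induction, $\|p_n\|_\infty\le H$ and $\|r_n\|_\infty\le H$ for any choice of $\{\theta_n\}$.

Choose successively $2\le n_1<N_1<n_2<N_2<\cdots$, with $N_k\in\mathcal N$, so that
$$\|\pi_{n_j}^{N_k}-w\|_1<\frac{2^{-j}}{4H}\qquad(j\le k).$$
To do this, first choose $n_k$ with $\|\pi_{n_k}-w\|_1<2^{-k}/(4H)$, and then take $N_k$ large. Set $\theta_{n_j-1}=1/j$, and $\theta_n=0$ at all other indices. Then (C3) holds, and (3.13) yields
$$\Big|p^1_{N_k}+\sum_{j=1}^k\frac1j\langle w,r_{n_j-1}\rangle\Big|\le\frac12.$$
By assumption $p_n\to\mathbf 1$, and hence $r_n\to\mathbf 1$. The left side therefore tends to $1$ if $w=0$, and to $\infty$ otherwise. This contradiction proves the claim.

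By compactness, the claim implies that $\pi_n^1-\pi_n^2\to0$. It also gives $\delta>0$ such that $\pi_n^i\ge\delta$ for all $i$ and all large $n$.

Put $c_j=\#\sigma^{-1}(j)$. If $c_n=0$, the state $(n,1)$ can be entered only from $(n+1,1)$ or $(n+1,2)$. The same always holds for $(n,2)$, so in this case $\pi_n^1=(1-\gamma)\pi_n^2$. Thus $c_n=0$ for only finitely many $n$.

Next let $\mathcal B_n=\{m\ge n:\sigma(m)<n\}$. The chain passes from time indices $\ge n$ to time indices $<n$ at most once. Hence the transitions from $(m+1,3)$ or $(m+1,4)$ to $(\sigma(m),1)$, for $m\in\mathcal B_n$, are mutually exclusive. By Fatou's lemma,
$$\frac\gamma2\sum_{m\in\mathcal B_n}(\pi^3_{m+1}+\pi^4_{m+1})\le1.$$
It follows that, for all large $n$,
$$c_0+\sum_{j=1}^{n-1}(c_j-1)=\#\mathcal B_n\le\frac1{\gamma\delta}.$$
Only finitely many of the numbers $c_j-1$ are negative. Hence $\sum_j(c_j-1)^+<\infty$, and $\sigma$ is eventually injective. Interchanging the coordinates $1,2$ with $3,4$ in the last two arguments gives the same conclusion for $\tau$. □

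The general weights in Theorem 3.1 also let us handle channels that keep losing messages. Suppose that the agents transmit the running sums $\sum_{j=1}^nAx_j$ and $\sum_{j=1}^nBy_j$. Let $\sigma(n)$ and $\tau(n)$ be the labels of the newest sums received by step $n$.

**Corollary 3.1.** *Assume (H), (C1)–(C3) and (C5), and let $\gamma>0$ satisfy $\gamma\Lambda<1$. Let $K\ge0$ be an integer, and let $\sigma,\tau$ be nondecreasing schedules with $\sigma(n),\tau(n)\ge n-K$. Define*
$$a_n=\frac{\sum_{j=1}^{\sigma(n)}Ax_j-\sum_{m=1}^{n-1}a_m}{K+\sigma(n)-n+1},\qquad b_n=\frac{\sum_{j=1}^{\tau(n)}By_j-\sum_{m=1}^{n-1}b_m}{K+\tau(n)-n+1}.$$
*Replace the first line of (1.2) by*
$$z_n=x_n-\gamma A^*(Ax_n-b_n),\qquad w_n=y_n+\gamma B^*(a_n-By_n).$$
*Then $\{(x_n,y_n)\}$ converges strongly to the solution of (3.1).*

*Proof.* Put $x_0=0$, $y_0=0$, $m_0=K$, and $m_j=1$ for $j\ge1$. For $j\le\tau(n)$ define recursively
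$$q_{n,j}=m_j-\sum_{l<n}\lambda_{l,j},\qquad\lambda_{n,j}=\frac{q_{n,j}}{K+\tau(n)-n+1},$$
and let $\lambda_{n,j}=0$ for $j>\tau(n)$. Since $\tau$ is nondecreasing, induction on $n$ gives
$$\sum_{j\le\tau(n)}q_{n,j}=K+\tau(n)-n+1\ge1,\qquad0\le\lambda_{n,j}\le q_{n,j},$$
$$\sum_j\lambda_{n,j}=1,\qquad b_n=\sum_j\lambda_{n,j}By_j.$$
In particular, $\sum_n\lambda_{n,j}\le m_j$. Set $s_{n,j}=\gamma\lambda_{n,j}$, and construct $t_{n,j}$ from $\sigma$ in the same way. Then (C6) holds with $\varepsilon_0=\gamma K$ and $\varepsilon_j=0$ for $j\ge1$. Apply Theorem 3.1 with $\kappa=0$. □

**Remark 3.1.**

(i) Take $s_{n,n}=t_{n,n}=\gamma_n$ and $\kappa=1$. Then (3.2) is (1.2), condition (C6) is automatic, and the upper bound in (C4) becomes $\sup_n\gamma_n<2/(\|A\|^2+\|B\|^2)$. This recovers [10, Theorem 3.1]. For $\kappa=0$ the bound is smaller by a factor of at most two, and it is unchanged if $\|A\|=\|B\|$.

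(ii) Eventually injective schedules can be produced without a common clock or a bound on transmission times. Each agent sends $K$ copies of message $0$ and one copy of every later message. At its own step $n$, it uses any unread message with label at most $n$, and waits if it has none. The agent whose counter $n$ is not ahead has been sent $K+n$ such messages and has used $n-1$. If all messages are eventually delivered, both counters therefore tend to infinity, and Theorem 3.2 applies.

## 4. EXAMPLES FOR THE MAIN RESULTS

In both examples $f=0$, $k_1=k_2=0$, and the mappings do not depend on $i$. We use the weights (3.12). The sequence $\{\theta_n\}\subset[0,1/2]$ is any sequence satisfying (C3), for instance $\theta_n=1/(n+1)$.

**Example 4.1** (reading a message twice can cause divergence). Fix $\gamma\in(0,1/2]$. Let $A=B:\mathbb R^2\to\mathbb R$ be the first coordinate, and put $G=A^*A$. Let $S_i=T_i=R$ be a rotation whose angle has cosine $-\gamma/4$. Then $\Omega=\{0\}$. For $\alpha\in(0,1)$, take $\alpha_n=1-\beta_{n,0}=\alpha$ and
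$$\sigma(2k-1)=\sigma(2k)=2k-1,\qquad\tau=\sigma.$$
All delays are $0$ or $1$.

Put $R_\alpha=(1-\alpha)I+\alpha R$. If $x_1=y_1$, then $x_n=y_n$ for all $n\geq1$, and $x_{2k+1}=Z_kx_{2k-1}$, where
$$Z_k=(1-\theta_{2k})R_\alpha\big[(1-\theta_{2k-1})(I-\gamma G)R_\alpha+\gamma G\big]\to Z:=R_\alpha\big[(I-\gamma G)R_\alpha+\gamma G\big].$$
At $\alpha=1$, direct calculation gives
$$\det Z=1-\gamma-\frac{\gamma^2}4\in(0,1),\qquad\det(I+Z)=-\frac{\gamma^2(2+\gamma)}8<0,$$
$$\det\big[t(I-\gamma G)R+\gamma G\big]=t^2(1-\gamma)-\frac{t\gamma^2}4>0\qquad(1/2\le t\le1).$$
Fix $\alpha<1$ so close to $1$ that these strict inequalities persist. Then every $Z_k$ is invertible, and $Z$ has eigenvalues $\lambda_1<-1<\lambda_2<0$.

Use coordinates in a corresponding eigenbasis. For all large $k$, the matrix $Z_k$ maps the cone $\{|v_2|\le|v_1|\}$ into itself, and on this cone it multiplies $|v_1|$ by at least $(1+|\lambda_1|)/2>1$. By invertibility, some $x_1$ leads to a nonzero point of the cone at such a time. Its orbit is unbounded.

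With the same data and arrival times, the algorithm of Corollary 3.1 with $K=1$ converges to $0$ from every starting point.

**Example 4.2** (the bound $\gamma\Lambda<1$ cannot be increased). Let $X_1=X_2=X_3=\mathbb R$, and let $A,B$ be any positive numbers. Put $a=\gamma A^2$ and $b=\gamma B^2$, and suppose that $\max\{a,b\}>1$. We construct unbounded iterates with injective schedules.

If $a,b>1$, take $S_i=T_i=I$ and no delay. Each step multiplies $Ax_n-By_n$ by $(1-\theta_n)(1-a-b)$. The iterates are therefore unbounded whenever $Ax_1\ne By_1$.

Otherwise we may assume, by symmetry, that $a>1\ge b$. Choose $q>1$ with $(a-1)q+a>q$, and then $\lambda\in(0,1)$ with $\lambda(1-b+bq)>1$. Take
$$S_i=I,\quad T_i=-I,\quad\alpha_n=\tfrac12,\quad\beta_{n,0}=\frac{1-\lambda}2,\quad\sigma(n)=n,\quad\tau(n)=n-1.$$
The numbers $\xi_n=(-1)^nAx_n$ and $\eta_n=(-1)^nBy_n$ satisfy
$$\xi_{n+1}=(1-\theta_n)\big((a-1)\xi_n+a\eta_{n-1}\big),\qquad\eta_{n+1}=(1-\theta_n)\lambda\big((1-b)\eta_n+b\xi_n\big).$$
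Start with $\xi_1,\eta_0,\eta_1>0$, and put $m_n=\min\{\xi_n/q,\eta_n,\eta_{n-1}\}>0$. Since $\theta_n\to0$, there is $g>1$ such that $\xi_{n+1}/q\ge gm_n$ and $\eta_{n+1}\ge gm_n$ for all large $n$. Hence $m_{n+1}\ge m_n$ and $m_{n+2}\ge gm_n$ for these $n$, and the iterates are unbounded.
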